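\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\madd}{\widehat m^\star_{\psi,add}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of asymptotic normality for an additivity test statistic under random censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the normal limit for the statistic that Debbarh and Viallon proposed to test additivity of a regression function with right censored responses. Given the covariates, the statistic is a quadratic form whose matrix has small row sums, and this yields both the limit law and the control of the estimation errors. The bandwidth condition of the original theorem cannot be satisfied, so we work under a weaker one that can. We obtain the limit with an exact centering, and a necessary and sufficient condition for the original centering to be valid.

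\medskip\noindent
\emph{Key words:} additive model; censored regression; Kaplan--Meier estimator; marginal integration; quadratic form.
\end{abstract}

\section{Introduction and motivations}

An additive regression function of $d$ variables can be estimated at a one-dimensional rate \citep{Stone}. The gain is lost when the model is wrong, and tests of additivity were accordingly developed by \citet{Camlong} and \citet{Gozalo}, among others.

For right censored responses, \citet{DV}, hereafter [DV], introduced a statistic in the style of \citet{HM} and stated that it is asymptotically normal under additivity. Their argument is the only one we know. It splits the statistic into five terms and relies on the central limit theorem of \citet{Hall} for degenerate $U$-statistics, the law of the iterated logarithm of \citet{FR}, and the uniform convergence rate of \citet{DV07}. It is written out for one of the two censoring regimes in the statement. The proof below needs none of these three results and treats both regimes at once. Its outside tools are the inequalities of Bernstein, Doob and Efron--Stein, and the martingale property of the Kaplan--Meier estimator.

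The statement itself needs care. Its two requirements on the test bandwidth contradict each other, so as printed it is true but empty. We prove a normal limit under a weaker, satisfiable requirement, and we obtain the formula of [DV] in every case where it then holds. An example shows that it does not always hold.

Several of the ideas are borrowed. Normal limits for quadratic forms are classical \citep{deJong}. Our proof of the version we need uses the differential equation method of \citet{Stein} and \citet{Tikh}, with a variance bounded by the Efron--Stein inequality as in \citet{Chatterjee}. Conditional normality of related quadratic statistics is studied by \citet{Robins}. For tests of a parametric model, \citet{LP} showed that estimating the censoring law does not affect the limit of a kernel quadratic form.

\medskip
We keep the notation of [DV]. Let $(Y_i,C_i,\X_i)$, $i\ge1$, be independent copies of $(Y,C,\X)\in[0,\infty)^2\times\mathbb R^d$. One observes $\X_i$, $Z_i=\min\{Y_i,C_i\}$ and $\delta_i=\ind_{\{Y_i\le C_i\}}$ for $i\le n$. Write $F,G,H$ for the survival functions of $Y,C,Z_1$, and $T_F,T_G,T_H$ for the upper endpoints of their laws. Let $f$ be the density of $\X$. For a measurable $\psi$, put $m_\psi(\x)=E(\psi(Y)\mid\X=\x)$. The null hypothesis is
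\[
H_0:\quad m_\psi(\x)=\mu+\sum_{l=1}^d m_l(x_l),\qquad Em_l(X_l)=0 .
\]
The Kaplan--Meier estimator of $G$ is
\[
G_n(y)=\prod_{i:\,Z_i\le y,\ \delta_i=0}\Big(1-\frac1{N_n(Z_i)}\Big),\qquad N_n(y)=\#\{j\le n:Z_j\ge y\}.
\]
(The inequality in $N_n$ is misprinted in [DV].) Following \citet{Koul}, define the ideal and the estimated synthetic responses
\[
U_i=\frac{\delta_i\psi(Z_i)}{G(Z_i)},\qquad U_i^\star=\frac{\delta_i\psi(Z_i)}{G_n(Z_i)} .
\]
A fraction with zero denominator is read as $0$.

Take kernels $K_1$ on $\mathbb R$, $K_2$ on $\mathbb R^{d-1}$ and $K,K_3,L$ on $\mathbb R^d$, and bandwidths $h_n,h_{1,n},h_{2,n},\ell_n$. With $\x_{-l}$ denoting $\x$ deprived of its $l$-th coordinate, put
\begin{gather*}
\hat f_n(\x)=\frac1{nh_n^d}\sum_{j=1}^nK\Big(\frac{\X_j-\x}{h_n}\Big),\qquad
\widetilde m^\star_{\psi,n}(\x)=\sum_{j=1}^nK_3\Big(\frac{\x-\X_j}{h_{1,n}}\Big)\frac{U_j^\star}{nh_{1,n}^d\hat f_n(\X_j)},\\
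\widetilde m^\star_{\psi,n,l}(\x)=\sum_{j=1}^nK_1\Big(\frac{x_l-X_{j,l}}{h_{1,n}}\Big)K_2\Big(\frac{\x_{-l}-\X_{j,-l}}{h_{2,n}}\Big)\frac{U_j^\star}{nh_{1,n}h_{2,n}^{d-1}\hat f_n(\X_j)} .
\end{gather*}
Given densities $q_1,\dots,q_d$ on $\mathbb R$, let $q(\x)=\prod_lq_l(x_l)$ and $q_{-l}(\x_{-l})=\prod_{j\ne l}q_j(x_j)$. The marginal integration estimator \citep{Newey,LN} is
\begin{equation}\label{madd}
\begin{split}
\madd(\x)&=\sum_{l=1}^d\widehat\eta_l^\star(x_l)+\int\widetilde m^\star_{\psi,n}\,q,\\
\widehat\eta_l^\star(x_l)&=\int\widetilde m^\star_{\psi,n,l}(\x)\,q_{-l}(\x_{-l})\,d\x_{-l}-\int\widetilde m^\star_{\psi,n,l}\,q .
\end{split}
\end{equation}
For a weight function $g$, the statistic of [DV] is
\begin{equation}\label{T}
T_n^\star=\int\Big[\frac1{n\ell_n^d}\sum_{i=1}^nL\Big(\frac{\x-\X_i}{\ell_n}\Big)\frac{U_i^\star-\madd(\X_i)}{\hat f_n(\X_i)}\Big]^2g(\x)\,d\x .
\end{equation}

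\section{Hypotheses and Results}

Fix a product of compact intervals $\cC=\cC_1\times\dots\times\cC_d$, and let $\cC^a$ be its closed $a$-neighborhood. We assume that $(\X,Y)$ has a density and that, for some finite $\tau,\alpha>0$, the following hold.
\begin{itemize}\itemsep0pt
\item[$(C.1)$] $C$ is independent of $(\X,Y)$.
\item[$(C.2)$] $G$ is continuous on $\mathbb R$.
\item[$(C.3)$] $\psi$ is bounded on $[0,\tau]$.
\item[$(C.4)$] $m_\psi$ is of class $C^k$, with $k\ge1$.
\item[$(\mathbf A')$] $G(\tau)>0$, $F>0$ on $[0,\tau)$, and $\psi(Y)=0$ almost surely on $\{Y\ge\tau\}$.
\item[$(F)$] On $\cC^\alpha$, $f$ is positive and of class $C^{k'}$, with $k'>kd$.
\item[$(G)$] $g$ is the indicator of a measurable subset of $\cC$.
\item[$(K)$] All kernels are continuous, have compact support and integrate to $1$. The moments of degrees $1,\dots,k-1$ of $K_1$ and $K_3$ vanish, as do those of degrees $1,\dots,k'-1$ of $K$.
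\item[$(Q)$] Each $q_l$ is bounded and vanishes outside $\cC_l$.
\item[$(H.1)$] $h_n=c_1(\log n/n)^{1/(2k'+d)}$, with $c_1>0$.
\item[$(H.2)$] $h_{1,n}=c_2(\log n/n)^{1/(2k+1)}$, with $c_2>0$, and $h_{2,n}\to0$.
\end{itemize}

\begin{remark}
Condition $(\mathbf A')$ covers both regimes of [DV]. Under their $(\mathbf A)(i)$, $\psi$ vanishes beyond some $\tau_0<T_H$, and we take $\tau=\tau_0$. Under their $(\mathbf A)(ii)$, $T_F<T_G$, and we take $\tau=T_F$. We do not need the other two parts of $(\mathbf A)(ii)$, the Lipschitz condition on $K_1$, or the smoothness of the $q_l$.

The only item in our list that is not printed in [DV] is the support condition in $(Q)$. The same authors impose it elsewhere \citep{DV06,DV08}, and some such condition is unavoidable: if $d\ge2$ and each $q_l$ lives away from the range of $X_l$, then $\madd\equiv0$ for large $n$.
\end{remark}

The remaining hypothesis of [DV] is
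\[
(H.3)\qquad n(\log n/n)^{k/(2k+1)}\ell_n^{d/2}\to0\quad\text{and}\quad n\ell_n^d\to\infty .
\]
Since $k/(2k+1)<1/2$, the first expression is at least $(n\ell_n^d)^{1/2}$ for $n\ge3$. Hence no sequence satisfies $(H.3)$, and Theorem 2.1 of [DV] holds vacuously. We use instead the weaker condition
\[
(H.3')\qquad n(\log n/n)^{2k/(2k+1)}\ell_n^{d/2}\to0\quad\text{and}\quad n\ell_n^d\to\infty ,
\]
whose first half is what the bound on the squared estimation error in [DV] calls for. It holds for $\ell_n^{d/2}=n^{-\gamma}$ whenever $1/(2k+1)<\gamma<1/2$.

Put $\epsilon_i=U_i-m_\psi(\X_i)$ and $\sigma_0^2(\x)=E(\epsilon_1^2\mid\X_1=\x)$. Let $\phi=\sigma_0^2/f$ on $\cC^\alpha$ and $\phi=0$ elsewhere. The constants of [DV] are
\[
B=\int\phi g\int L^2,\qquad V=2\int\phi^2g^2\int\Big[\int L(\bt)L(\bt-\br)\,d\bt\Big]^2d\br ,
\]
and we suppose $V>0$, as their statement implicitly does. Define also
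\[
B_n=\frac1n\sum_{i=1}^n\frac{\sigma_0^2(\X_i)}{\hat f_n^2(\X_i)}\int L^2(\bt)\,g(\X_i+\ell_n\bt)\,d\bt,\qquad
\bar B_n=\iint\phi(\x-\ell_n\bt)\,g(\x)L^2(\bt)\,d\bt\,d\x .
\]

\begin{theorem}\label{main}
Let $H_0$, $(\mathbf A')$, $(C.1$--$4)$, $(F)$, $(G)$, $(K)$, $(Q)$, $(H.1$--$2)$ and $(H.3')$ hold. Then $B_n=\bar B_n+O_p(h_n^{k'})$, $\bar B_n\to B$, and
\begin{equation}\label{exact}
\frac{n\ell_n^{d/2}T_n^\star-B_n\ell_n^{-d/2}}{\sqrt V}\to\mathcal N(0,1)\quad\text{in law}.
\end{equation}
Moreover, the convergence stated in {\rm[DV]},
\begin{equation}\label{printed}
\frac{n\ell_n^{d/2}T_n^\star-B\ell_n^{-d/2}}{\sqrt V}\to\mathcal N(0,1)\quad\text{in law},
\end{equation}
holds if and only if $B_n-B=o_p(\ell_n^{d/2})$. In particular, it holds if $h_n^{k'}+|\bar B_n-B|=o(\ell_n^{d/2})$.
\end{theorem}

\begin{remark}
If $L$ is even and $\phi$ is of class $C^2$ near $\cC$, then $\bar B_n-B=O(\ell_n^2)$. For $d\le3$, (\ref{printed}) then holds with $\ell_n^{d/2}=n^{-\gamma}$ throughout the nonempty range $1/(2k+1)<\gamma<k'/(2k'+d)$.
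\end{remark}

\begin{remark}
The centering $B$ can fail. Let $f$ be smooth, supported in $[0,1]^d$, and equal to a positive constant on $\cC^\alpha$. Let $Y=2+e^{X_1/2}\xi$, where $\xi$ is uniform on $[-1,1]$ and independent of $\X$. Take $C$ uniform on $[4,5]$, $\psi(y)=y$, $k=2$ and $\ell_n^d=n^{-1/2}$. The theorem applies with $\tau=T_F$, we have $h_n^{k'}=o(\ell_n^{d/2})$, and $\sigma_0^2(\x)=e^{x_1}/3$ gives
\[
\bar B_n=B\int e^{-\ell_nt_1}L^2(\bt)\,d\bt\Big/\int L^2 .
\]
So $|\bar B_n-B|$ has exact order $\ell_n$ if $\int t_1L^2(\bt)\,d\bt\ne0$, and $\ell_n^2$ otherwise. Thus (\ref{printed}) is false for $d\ge2$ in the first case, and for every $L$ when $d\ge4$.
\end{remark}

\section{Proof of Theorem \ref{main}}

Throughout, $n$ is large and $c$ is a constant that may change from line to line. We write $m,\ell,h_1$ for $m_\psi,\ell_n,h_{1,n}$. For a vector or a matrix, $\|\cdot\|^2$ is the sum of the squared entries. Expectation given $\X_1,\dots,\X_n$ is denoted by $E_\X$. By Markov's inequality, an $O_p$ or $o_p$ bound on $E_\X|\xi_n|$ is also one on $\xi_n$.

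The Efron--Stein inequality \citep[Theorem 3.1]{BLM} states that a square integrable function $\Gamma$ of independent variables satisfies $\Var\Gamma\le\frac12\sum_iE(\Gamma-\Gamma^{(i)})^2$, where $\Gamma^{(i)}$ is obtained by replacing the $i$-th variable by an independent copy.

By $(C.1$--$3)$ and $(\mathbf A')$, $U_i$ is bounded and $E(U_i\mid\X_i,Y_i)=\psi(Y_i)$. Given the covariates, the $\epsilon_i$ are therefore independent, centered and bounded by $c$. Set $D_n=nh_1^{2k}$. The bandwidth conditions and $k'>kd$ give
\begin{equation}\label{rates}
1\le h_1^{-1}\le D_n\le cn^{1/3}\log n,\qquad \ell^{d/2}D_n\to0,\qquad h_n^{k'}\le h_1^k .
\end{equation}

Let $L$ vanish outside the ball of radius $R$ about the origin, and let $\nu_i=\#\{j:\|\X_j-\X_i\|\le2R\ell\}$. With probability tending to one,
\begin{equation}\label{design}
|\hat f_n(\X_i)-f(\X_i)|\le ch_n^{k'}\quad\text{and}\quad\nu_i\le c(n\ell^d+\log n)\qquad\text{whenever }\X_i\in\cC^{\alpha/2}.
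\end{equation}
Indeed, condition on $\X_i\in\cC^{\alpha/2}$. Then $\hat f_n(\X_i)$ is a sum of independent terms, with mean $f(\X_i)+O(h_n^{k'})$ by Taylor's formula. Each term, and also the total variance, is at most $c/(nh_n^d)\le ch_n^{2k'}/\log n$ in absolute value. The count $\nu_i-1$ is binomial with mean at most $cn\ell^d$. By Bernstein's inequality, for $c$ large each bound in (\ref{design}) fails with probability at most $2n^{-2}$, and we sum over $i$.

The event (\ref{design}) depends only on the covariates. All bounds involving $\hat f_n$ are understood on this event. We put $I=\{i:\X_i\in\cC^{\alpha/3}\}$.

Three lemmas are needed. They concern quadratic forms, the additive estimator and the Kaplan--Meier weights.

\begin{lemma}\label{clt}
Let $\epsilon_1,\dots,\epsilon_n$ be independent, centered and bounded by $c_0$, with variances $\sigma_i^2$. For a fixed symmetric matrix $A=(a_{ij})$, put
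\[
\lambda=\max_i\sum_j|a_{ij}|,\qquad Q=\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j,\qquad v=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2 .
\]
Then $|Ee^{\ii tQ}-e^{-vt^2/2}|\le c\lambda\,(t^2\|A\|+|t|^3\|A\|^2)$ for all real $t$, where $c$ depends only on $c_0$.
\end{lemma}

\begin{proof}
Let $S_j=\sum_{i\ne j}a_{ij}\epsilon_i$ and $\Gamma=2\sum_j\epsilon_j^2S_j^2$. Then $Q=\sum_j\epsilon_jS_j$, $E\Gamma=v$, $|S_j|\le c\lambda$ and $\sum_jES_j^2\le c\|A\|^2$. Neither $S_j$ nor $Q-2\epsilon_jS_j$ involves $\epsilon_j$, so $\varphi(t)=Ee^{\ii tQ}$ satisfies
\[
\varphi'(t)=\ii\sum_jE\big[\epsilon_jS_je^{\ii tQ}(1-e^{-2\ii t\epsilon_jS_j})\big]
=-tE[\Gamma e^{\ii tQ}]+O(t^2\lambda\|A\|^2).
\]
Resampling $\epsilon_i$ turns each $S_j$ into some $S_j'$ with the same law, and changes $\Gamma$ by at most $cS_i^2+c\sum_j|a_{ij}|(|S_j|+|S_j'|)$. By the Efron--Stein and Cauchy--Schwarz inequalities,
\[
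\Var\Gamma\le c\sum_i\Big(\lambda^2ES_i^2+\lambda\sum_j|a_{ij}|ES_j^2\Big)\le c\lambda^2\|A\|^2 .
\]
Hence $|\varphi'(t)+vt\varphi(t)|\le c\lambda(|t|\|A\|+t^2\|A\|^2)$. Insert this in
\[
\varphi(t)-e^{-vt^2/2}=\int_0^te^{v(s^2-t^2)/2}\{\varphi'(s)+vs\varphi(s)\}\,ds.\qedhere
\]
\end{proof}

\begin{lemma}\label{smoother}
There is a matrix $W=(w_{ij})$, depending only on the covariates, such that $\madd(\X_i)=(WU^\star)_i$ for $i\in I$. With $b_i=\ind_{\{i\in I\}}\{m(\X_i)-\sum_jw_{ij}m(\X_j)\}$, it satisfies
\[
\max_{i,j}|w_{ij}|\le\frac c{nh_1},\qquad\|W\|^2+\|b\|^2=O_p(D_n).
\]
\end{lemma}

\begin{proof}
Let $\tilde q_l(u)=\int K_1(t)q_l(u+h_1t)\,dt$. Define $\tilde q_{-l}$ from $(q_{-l},K_2,h_{2,n})$ and $\tilde q$ from $(q,K_3,h_1)$ in the same way. These functions are uniformly bounded and integrate to $1$. By (\ref{madd}), we may take $w_{ij}=\ind_{\{i\in I\}}\Phi(\X_i,\X_j)/(n\hat f_n(\X_j))$, where
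\[
\Phi(\x,\bu)=\sum_{l=1}^d\Big[\frac1{h_1}K_1\Big(\frac{x_l-u_l}{h_1}\Big)-\tilde q_l(u_l)\Big]\tilde q_{-l}(\bu_{-l})+\tilde q(\bu).
\]
Uniformly in $\x\in\cC^{\alpha/3}$, the function $\Phi(\x,\cdot)$ vanishes outside $\cC^{\alpha/2}$, is bounded by $c/h_1$, and has $L^1$ norm at most $c$. The $l$-th bracket integrates to zero, so it annihilates every term of $m=\mu+\sum_jm_j$ except $m_l$. Taylor's formula then gives
\[
\int\Phi(\x,\bu)m(\bu)\,d\bu=\sum_l\Big[m_l(x_l)-\int m_lq_l\Big]+\int mq+O(h_1^k)=m(\x)+O(h_1^k).
\]
For $i\in I$, set
\[
\rho_i=\frac1n\sum_j|\Phi(\X_i,\X_j)|,\qquad b_i^0=m(\X_i)-\frac1n\sum_j\Phi(\X_i,\X_j)\frac{m(\X_j)}{f(\X_j)} .
\]
In each average, the term $j=i$ contributes $O(1/(nh_1))$. Given $\X_i$, the other summands are i.i.d.\ with second moment at most $c/h_1$. Since $1/(nh_1)\le h_1^{2k}$, we get $E(\rho_i^2\mid\X_i)\le c$ and $E((b_i^0)^2\mid\X_i)\le ch_1^{2k}$. Finally, (\ref{rates}) and (\ref{design}) give $|b_i-b_i^0|\le ch_1^k\rho_i$ and $\sum_jw_{ij}^2\le c\rho_i/(nh_1)$. Summing over $i\in I$ completes the proof.
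\end{proof}

The next lemma says that the error due to estimating $G$ has bounded length, and that most of it lies in finitely many simple directions.

\begin{lemma}\label{km}
The vector $\kappa=U^\star-U$ satisfies $\|\kappa\|=O_p(1)$. For every fixed $J\ge1$,
\[
\kappa=n^{-1/2}\sum_{s=1}^J\gamma_s\zeta^s+e_J+e',
\]
where the $\gamma_s$ are $O_p(1)$ scalars, $\zeta_i^s$ is a function of $(Y_i,C_i)$ bounded by $c$, $\|e'\|=o_p(1)$, and $\sup_nE\|e_J\|^2\to0$ as $J\to\infty$.
\end{lemma}

\begin{proof}
Let $\Lambda=-\log G$ and $\omega_J=\int_0^\tau\min\{1,1/(JF)\}\,d\Lambda$. By $(\mathbf A')$ and dominated convergence, $\omega_J\to0$.

Given $Y_1,\dots,Y_n$, $G_n$ is the Kaplan--Meier estimator for the i.i.d.\ variables $C_i$ censored at the fixed times $Y_i$. We use its standard martingale property (\citealp[Section 3.2]{Gill}; \citealp[Section 3.2]{FH}): the process $M=1-G_n/G$, stopped at $\max_jZ_j$, is a square integrable martingale on $[0,\tau]$ with $M(0)=0$ and
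\[
d\langle M\rangle(u)=\Big(\frac{G_n(u-)}{G(u)}\Big)^2\,\frac{\ind_{\{N_n(u)>0\}}}{N_n(u)}\,d\Lambda(u).
\]
The second fraction is at most $2/(1+N')$, where $N'=\#\{j\ne i:Z_j\ge u\}$. This count is binomial $(n-1,F(u)G(u))$ and independent of $Y_i$, so $E(1+N')^{-1}\le1/(nF(u)G(u))$. Thus, for $0\le t\le t'\le\tau$ possibly depending on $Y_i$,
\begin{equation}\label{incr}
E\big[(M(t')-M(t))^2\mid Y_i\big]\le c\int_t^{t'}\min\Big\{1,\frac1{nF}\Big\}\,d\Lambda .
\end{equation}

Choose $0=t_0<\dots<t_J=\tau$ with $P(t_{s-1}\le Y<t_s)\le1/J$ for all $s$, and set
\[
\zeta_i^s=U_i\ind_{\{t_{s-1}\le Y_i<t_s\}},\qquad\gamma_s=\sqrt n\,M(t_{s-1}),\qquad
e_{J,i}=\sum_s\zeta_i^s\{M(Y_i\wedge\tau)-M(t_{s-1})\}.
\]
By (\ref{incr}) and Fubini's theorem, $E\gamma_s^2\le c/F(t_{s-1})<\infty$ and
\[
E\|e_J\|^2\le c\sum_s\int_{t_{s-1}}^{t_s}\frac{P(u\le Y<t_s)}{F(u)}\,d\Lambda(u)\le c\,\omega_J .
\]
Almost surely, $U_i\ne0$ forces $Z_i=Y_i<\tau$. Hence $\kappa^0=n^{-1/2}\sum_s\gamma_s\zeta^s+e_J$ has coordinates $U_iM(Y_i\wedge\tau)$ whatever $J$, and $\kappa_i=\kappa_i^0/\{1-M(Y_i\wedge\tau)\}$. The choice $J=1$ gives $\|\kappa^0\|=\|e_1\|=O_p(1)$. Doob's inequality and (\ref{incr}) give $E\sup_{[0,\tau]}M^2\le c\,\omega_n\to0$. So $e'=\kappa-\kappa^0$ has norm $o_p(1)$.
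\end{proof}

We now turn to the statistic. Define the symmetric matrix $A$ by
\[
a_{ij}=\frac{\Theta(\X_i,\X_j)}{n\ell^{d/2}\hat f_n(\X_i)\hat f_n(\X_j)},\qquad
\Theta(\bu,\bu')=\frac1{\ell^d}\int L\Big(\frac{\x-\bu}\ell\Big)L\Big(\frac{\x-\bu'}\ell\Big)g(\x)\,d\x .
\]
Let $\lambda,Q,v$ be as in Lemma \ref{clt}, with $\sigma_i^2=\sigma_0^2(\X_i)$. Since $A$ is symmetric, its operator norm is at most $\lambda$. The function $\Theta$ is uniformly bounded, and $a_{ij}=0$ unless $i,j\in I$ and $\|\X_i-\X_j\|\le2R\ell$. By (\ref{design}) and $n\ell^d\ge1$, it follows that $\lambda\le c(\ell^{d/2}+n^{-1/2}\log n)$. Using (\ref{rates}) and $E(\nu_i\ind_{\{i\in I\}})\le cn\ell^d$, we obtain
\begin{equation}\label{A}
\max_{i,j}|a_{ij}|\le\frac c{n\ell^{d/2}},\qquad\lambda D_n\to0,\qquad
\|A\|^2\le\frac c{n^2\ell^d}\sum_{i\in I}\nu_i=O_p(1).
\end{equation}

For $i\in I$, the residual $U_i^\star-\madd(\X_i)$ equals $\epsilon_i+\Delta_i$, where $\Delta=b-W\epsilon-W\kappa+\kappa$. So (\ref{T}) reads $n\ell^{d/2}T_n^\star=(\epsilon+\Delta)^\top A(\epsilon+\Delta)$. Since $\sum_ia_{ii}\sigma_i^2=B_n\ell^{-d/2}$,
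\begin{equation}\label{dec}
n\ell^{d/2}T_n^\star-B_n\ell^{-d/2}=Q+\sum_ia_{ii}(\epsilon_i^2-\sigma_i^2)+\Delta^\top A\Delta+2\epsilon^\top A\Delta .
\end{equation}
The limit (\ref{exact}) therefore follows from the three claims
\begin{align}
&E_\X e^{\ii tQ}=e^{-Vt^2/2}+o_p(1)\quad\text{for each real }t,\label{c1}\\
&\textstyle\sum_ia_{ii}(\epsilon_i^2-\sigma_i^2)+\Delta^\top A\Delta=o_p(1),\label{c2}\\
&\epsilon^\top A\Delta=o_p(1).\label{c3}
\end{align}

\medskip\noindent\textbf{Proof of (\ref{c1}):}
By Lemma \ref{clt} and (\ref{A}), we only need $v\to V$ in probability. By (\ref{design}),
\[
v=(1+o(1))\,\frac2{n^2}\sum_{i\ne j}\Xi_{ij},\qquad
\Xi_{ij}=\frac{\Theta^2(\X_i,\X_j)\,\phi(\X_i)\phi(\X_j)}{\ell^df(\X_i)f(\X_j)} .
\]
The functions $\phi$, $g$ and $L$ are bounded with compact support, and translation is continuous in $L^1$. Hence
\[
E\Xi_{12}=\iint\phi(\bu)\phi(\bu+\ell\br)\Big[\int L(\bt)L(\bt-\br)g(\bu+\ell\bt)\,d\bt\Big]^2d\bu\,d\br\to\frac V2 .
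\]
Also $0\le\Xi_{12}\le c\ell^{-d}$, and terms with no index in common are independent. The variance of $n^{-2}\sum_{i\ne j}\Xi_{ij}$ is thus at most $cE\Xi_{12}^2/n\le c/(n\ell^d)\to0$.

\medskip\noindent\textbf{Proof of (\ref{c2}):}
Given the covariates, the first term is centered with variance at most $c\sum_ia_{ii}^2\le c/(n\ell^d)\to0$. For the second, $E_\X\|W\epsilon\|^2\le c\|W\|^2$ and $\|W\kappa\|\le\|W\|\|\kappa\|$. Lemmas \ref{smoother} and \ref{km} then give $\|\Delta\|^2=O_p(D_n)$, whence $|\Delta^\top A\Delta|\le\lambda\|\Delta\|^2=o_p(1)$.

\medskip\noindent\textbf{Proof of (\ref{c3}):}
The entries of $AW$ are bounded by $c\lambda/(nh_1)\le c\lambda D_n/n=o(1/n)$. Therefore $\|AW\|$ and $\sum_i|(AW)_{ii}|$ tend to zero, and
\begin{align*}
E_\X(\epsilon^\top Ab)^2&\le c\lambda^2\|b\|^2=o_p(1),\\
E_\X(\epsilon^\top AW\epsilon)^2&\le c\Big(\sum_i|(AW)_{ii}|\Big)^2+c\|AW\|^2=o(1),\\
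E_\X\|\epsilon^\top AW\|^2&\le c\|AW\|^2=o(1).
\end{align*}
As $\|\kappa\|=O_p(1)$, the last line gives $\epsilon^\top AW\kappa=o_p(1)$.

It remains to treat $\epsilon^\top A\kappa$. Fix $J$ in Lemma \ref{km} and condition on the covariates. Only diagonal terms contribute to the mean of $\epsilon^\top A\zeta^s$, which is therefore $O(\ell^{-d/2})=o(\sqrt n)$. Resampling one pair $(Y_i,C_i)$ changes $\epsilon^\top A\zeta^s$ by at most $c\lambda$, so by Efron--Stein its variance is at most $cn\lambda^2=o(n)$. Thus $n^{-1/2}\gamma_s\,\epsilon^\top A\zeta^s=o_p(1)$ for each $s$.

Next, $E_\X\|A\epsilon\|^2\le c\|A\|^2$, so $\|A\epsilon\|=O_p(1)$ and $|\epsilon^\top A\kappa|\le\|A\epsilon\|\|e_J\|+o_p(1)$. For any $\eta,\beta>0$, this gives
\[
\limsup_nP(|\epsilon^\top A\kappa|>2\eta)\le\limsup_nP(\|A\epsilon\|>\beta)+\frac{\beta^2}{\eta^2}\sup_nE\|e_J\|^2 .
\]
Let $J\to\infty$ and then $\beta\to\infty$. This proves (\ref{c3}), and with it (\ref{exact}).

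\medskip\noindent\textbf{Proof of the statements on the centering:}
By (\ref{design}), replacing $\hat f_n$ by $f$ multiplies $B_n$ by $1+O(h_n^{k'})$. The result is an average of bounded i.i.d.\ variables with mean $\bar B_n$. Since $n^{-1/2}=o(h_n^{k'})$, we get $B_n=\bar B_n+O_p(h_n^{k'})$. Continuity of translation in $L^1$ gives $\bar B_n\to B$.

Finally, $\xi_n=\ell^{-d/2}(B_n-B)$ depends only on the covariates, so (\ref{dec})--(\ref{c3}) yield
\[
E\exp\big\{\ii t(n\ell^{d/2}T_n^\star-B\ell^{-d/2})\big\}=e^{-Vt^2/2}\,Ee^{\ii t\xi_n}+o(1).
\]
Hence (\ref{printed}) holds if and only if $Ee^{\ii t\xi_n}\to1$ for all $t$, that is, if and only if $\xi_n\to0$ in probability.\hfill$\square$

\begin{thebibliography}{99}\small\itemsep1pt

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Camlong-Viot(2001)]{Camlong}
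Camlong-Viot, C. (2001). Vers un test d'additivit\'e en r\'egression non param\'etrique sous des conditions de m\'elange. \emph{C. R. Acad. Sci. Paris S\'er. I}, \textbf{333}, 877--880.

\bibitem[Chatterjee(2008)]{Chatterjee}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.}, \textbf{36}, 1584--1610.

\bibitem[Debbarh and Viallon(2006)]{DV06}
Debbarh, M. and Viallon, V. (2006). Asymptotic normality for estimators of the additive regression components under random censorship. arXiv:math/0612507.

\bibitem[Debbarh and Viallon(2007)]{DV07}
Debbarh, M. and Viallon, V. (2007). Convergence uniforme d'un estimateur de la fonction de r\'egression additive en donn\'ees censur\'ees. \emph{C. R. Math. Acad. Sci. Paris}, \textbf{345}, 97--100.

\bibitem[Debbarh and Viallon(2008a)]{DV}
Debbarh, M. and Viallon, V. (2008a). Testing additivity in nonparametric regression under random censorship. arXiv:0802.1047. (All our comments refer to this version.)

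\bibitem[Debbarh and Viallon(2008b)]{DV08}
Debbarh, M. and Viallon, V. (2008b). Uniform limit laws of the logarithm for estimators of the additive regression function in the presence of right censored data. \emph{Electron. J. Stat.}, \textbf{2}, 516--541.

\bibitem[de Jong(1987)]{deJong}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, \textbf{75}, 261--277.

\bibitem[Fleming and Harrington(1991)]{FH}
Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

\bibitem[F\"oldes and Rejt\H{o}(1981)]{FR}
F\"oldes, A. and Rejt\H{o}, L. (1981). A LIL type result for the product limit estimator. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{56}, 75--86.

\bibitem[Gill(1980)]{Gill}
Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

\bibitem[Gozalo and Linton(2001)]{Gozalo}
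Gozalo, P. L. and Linton, O. B. (2001). Testing additivity in generalized nonparametric regression models with estimated parameters. \emph{J. Econometrics}, \textbf{104}, 1--48.

\bibitem[Hall(1984)]{Hall}
Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, \textbf{14}, 1--16.

\bibitem[H\"ardle and Mammen(1993)]{HM}
H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.}, \textbf{21}, 1926--1947.

\bibitem[Koul et al.(1981)]{Koul}
Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \emph{Ann. Statist.}, \textbf{9}, 1276--1288.

\bibitem[Linton and Nielsen(1995)]{LN}
Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika}, \textbf{82}, 93--100.

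\bibitem[Lopez and Patilea(2009)]{LP}
Lopez, O. and Patilea, V. (2009). Nonparametric lack-of-fit tests for parametric mean-regression models with censored data. \emph{J. Multivariate Anal.}, \textbf{100}, 210--230.

\bibitem[Newey(1994)]{Newey}
Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory}, \textbf{10}, 233--253.

\bibitem[Robins et al.(2015)]{Robins}
Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2015). Asymptotic normality of quadratic estimators. arXiv:1512.02280.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, \textbf{2}, 583--602.

\bibitem[Stone(1985)]{Stone}
Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.}, \textbf{13}, 689--705.

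\bibitem[Tikhomirov(1980)]{Tikh}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, \textbf{25}, 790--809.

\end{thebibliography}

\end{document}
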